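\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\conv}{conv}

\title{The linearization problem can be hard when the linear problem is easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a polynomial-time algorithm for the linear counterpart of a binary quadratic problem need not lead to one for its linearization problem, unless P${}={}$NP.
We construct feasible sets, given by polynomially many linear inequalities, over which every linear function can be minimized in polynomial time and whose convex hulls have explicit extended formulations of linear size.
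For these sets it is coNP-complete to decide whether the all-ones matrix is linearizable, and it is NP-hard to compute the strongest linearization-based bound.
For the common bases of two matroids given by oracles, we prove that deciding linearizability takes exponentially many queries, even with randomization and with optimization and separation oracles.
Finally, we give instances on which the strongest linearization-based bound is exact, while linearly many levels of the RLT and Lasserre hierarchies, started from the convex hull of the feasible set, are not.
Our constructions need inequality constraints. They do not cover feasible sets defined only by equations in binary variables.
\end{abstract}

\section{Introduction}

In a binary quadratic problem (BQP) one minimizes a quadratic function over the binary vectors that satisfy given linear constraints.
Many BQPs, such as the quadratic assignment problem (QAP) and the quadratic shortest path problem (QSPP) on acyclic digraphs, are NP-hard although a linear function is easy to minimize over the same feasible set.

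A cost matrix is called linearizable if its quadratic function agrees with a linear function on all feasible vectors. The linearization problem is to recognize such matrices.
Kabadi and Punnen \cite{KP} solve it in polynomial time for the QAP.
\'{C}usti\'{c} and Punnen \cite{CP} study it for spanning trees, and \'{C}usti\'{c} et al.~\cite{CSPB} for the bilinear assignment problem.
Hu and Sotirov \cite{HS} give a polynomial-time algorithm for the QSPP on acyclic digraphs, which \c{C}ela et al.~\cite{CKLWW} improve to linear time.
Hu and Sotirov also show that linearizable matrices yield lower bounds for a BQP. The strongest of these linearization-based bounds, $v_{LBB^*}$, requires a spanning set of all linearizable matrices.

Each of the above algorithms is tailored to one feasible set, and it is left open in \cite{HS} whether the linearizable matrices of a general BQP can be characterized.
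An efficient characterization needs some assumption, since it may be hard to find even one feasible vector.
The natural assumption is the one that makes linearization useful in the first place: the linear problem is solvable in polynomial time for every cost vector.

There are reasons to expect that this is enough.
Under this assumption one can compute the only possible linearization vector, up to equivalence, so that just its verification remains.
The verification is an ideal membership problem of degree two, see \cite{BR}. For constraints from a fixed finite language, such problems are polynomially solvable under the condition that makes feasibility with fixed variables tractable \cite{IMP}.
The linearization problem of the QSPP on general digraphs is coNP-complete \cite{CKLOWW}, but there the linear problem with costs of arbitrary sign is already NP-hard.
We are not aware of an earlier hardness result for a class whose linear problem is easy for all cost vectors.

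In this paper, we show that the assumption is not enough.
Our main result, Theorem \ref{main}, gives feasible sets described by polynomially many inequalities with coefficients in $\{0,\pm1\}$.
Their linear problem is solved by one bipartite matching computation, and also by an explicit linear program of linear size in an extended space.
Nevertheless, it is coNP-complete to decide whether the all-ones matrix is linearizable.
Hence, unless P${}={}$NP, neither a spanning set of linearizable matrices nor $v_{LBB^*}$ can be computed in polynomial time for this class.
In the opposite direction, the quadratic traveling salesman problem has an easy linearization problem \cite{PWW} and a hard linear problem.

We also prove two unconditional results.
For the common bases of two matroids given by oracles, the linearization problem needs exponentially many queries.
Further, $v_{LBB^*}$ can be stronger than linearly many levels of the reformulation linearization technique (RLT) and of the Lasserre hierarchy, even when these are given all valid linear inequalities.

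The proofs rest on one construction. It places the solutions of a hard problem between two easy layers of the cube, in such a way that a linear function can prefer a hard solution only if its signs spell out that solution.
The idea is related to Jeroslow's observation \cite{J} that an inequality valid for all even vertices of the cube cuts off at most one odd vertex.
Hiding one basis from a matroid oracle is a classical argument, see Jensen and Korte \cite{JK}.
H\"orsch et al.~\cite{HIMOS} use it for common bases with a parity constraint or an exact weight, see also \cite{DKS}.
Our matroids are a variant of such constructions in which the weight takes only three values.

The BQPs in \cite{HS} are written with equations in binary variables, while ours have inequalities. This difference matters for our proofs, see Remark \ref{rem_eq}.

\medskip
The rest of the paper has the following structure. Section \ref{sec_bqp} contains the definitions, and Section \ref{sec_layers} the construction.
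In Section \ref{sec_hard}, we prove the hardness results for the linearization problem.
Section \ref{sec_lbb} deals with the strongest linearization-based bound, and Section \ref{sec_concl} lists open questions.

\section{Binary quadratic problems and their linearization}\label{sec_bqp}

In this section, we fix the notation and recall the notions that we need from \cite{HS}.

We write $e$ for the all-ones vector, $e_i$ for the $i$th unit vector, $J=ee^\T$ for the all-ones matrix, and $x(F)$ for $\sum_{i\in F}x_i$. Sets are identified with their characteristic vectors.
For a nonempty set $K\subseteq\{0,1\}^m$ we consider the BQP and the linear problem
\[
\min_{x\in K}x^\T Qx \qquad\text{and}\qquad \min_{x\in K}c^\T x .
\]
The entries of $Q$ and $c$ may have any sign, and they are rational whenever they are the input of an algorithm.
An extended formulation of $\conv K$ is a linear system in $x$ and additional variables whose solution set projects onto $\conv K$. Its size is the number of its variables and constraints.

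\begin{definition}
A matrix $Q$ is linearizable if there is a vector $c$, called a linearization vector, with $x^\T Qx=c^\T x$ for all $x\in K$.
A spanning set is a set of matrices that spans the linear space of linearizable matrices.
\end{definition}

Suppose that the linear problem is solvable in polynomial time. Then one can compute a maximal linearly independent subset of $K$, see \cite[Section 6.5]{GLS}, and a vector $c$ with $x^\T Qx=c^\T x$ on this subset.
If $Q$ is linearizable, then $c$ is a linearization vector. Thus, the only difficulty is to verify $c$.

\begin{lemma}\label{conp}
If membership in $K$ can be tested in polynomial time, then deciding whether $Q$ is linearizable belongs to coNP.
\end{lemma}
\begin{proof}
The equations $c^\T x=x^\T Qx$, $x\in K$, have $m$ unknowns. If they are inconsistent, then at most $m+1$ of them are inconsistent. The corresponding vectors $x$ form a certificate.
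\end{proof}

Let $\bar K\supseteq K$ be a polytope, for instance the continuous relaxation of $K$ or $\conv K$. The strongest linearization-based bound is
\begin{equation}\label{lbb}
v_{LBB^*}=\sup\Big\{\min_{x\in\bar K}c^\T x \;\Big|\; Q'\le Q,\ c \text{ is a linearization vector of } Q'\Big\},
\end{equation}
where $Q'\le Q$ is meant entrywise. The linear program in \cite{HS} arises by dualizing the inner minimum.
Since $c^\T x=x^\T Q'x\le x^\T Qx$ on $K$, the value \eqref{lbb} is at most the optimal value of the BQP.

\section{The three-layer sets}\label{sec_layers}

In this section, we introduce the feasible sets used in the paper. We describe them by inequalities, solve their linear problem, and determine when the all-ones matrix is linearizable.

A set $\cD\subseteq\{0,1\}^n$ is down-closed if $z\in\cD$ and $z'\le z$ imply $z'\in\cD$ for every binary $z'$. Up-closed sets $\cU$ are defined in the same way with $z'\ge z$.
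We denote by $\cD_j$ and $\cU_j$ the vectors in $\cD$ and $\cU$ that have exactly $j$ ones.

\begin{definition}\label{def_layers}
Let $\cD$ be down-closed, $\cU$ up-closed, and $1\le k\le n-1$. The corresponding three-layer set is
\[
Z=\cD_{k-1}\cup(\cD_k\cap\cU_k)\cup\cU_{k+1}.
\]
We call $\cD_k\cap\cU_k$ the middle layer, and $\cD_{k-1}$ and $\cU_{k+1}$ the outer layers.
\end{definition}

Each outer layer involves only one of the two sets, while the middle layer involves both. The next lemma shows that this can be expressed without additional variables.

\begin{lemma}\label{ineq}
Let $\cD$ consist of the binary vectors with $z(F)\le|F|-1$ for all $F\in\mathcal F$, and $\cU$ of those with $z(H)\ge1$ for all $H\in\mathcal H$.
Then $Z$ is the set of binary solutions of
\begin{equation}\label{system}
\begin{array}{ll}
k-1\le e^\T z\le k+1, &\\[.5ex]
2z(F)-e^\T z\le 2|F|-k-1 & \text{for } F\in\mathcal F,\\[.5ex]
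e^\T z-2z(H)\le k-1 & \text{for } H\in\mathcal H.
\end{array}
\end{equation}
All variables appear in \eqref{system} with coefficients $\pm1$.
\end{lemma}
\begin{proof}
Put $\ell=e^\T z-k$. The first line says that $\ell\in\{-1,0,1\}$. The other two lines read
\[
z(F)\le|F|-\tfrac{1-\ell}{2} \qquad\text{and}\qquad z(H)\ge\tfrac{1+\ell}{2}.
\]
For binary $z$, the former is void if $\ell=1$ and is equivalent to $z(F)\le|F|-1$ if $\ell\le0$.
The latter is void if $\ell=-1$ and is equivalent to $z(H)\ge1$ if $\ell\ge0$.
\end{proof}

For $c\in\R^n$, let $p(c)$ be the binary vector with ones exactly where $c_i<0$, and let
\[
\mu(c)=\min\{c^\T z \;|\; z\in\cD_{k-1}\cup\cU_{k+1}\},
\]
where the minimum over the empty set is $+\infty$. The following lemma is the key to all our results.

\begin{lemma}\label{key}
Let $d\in\cD_k$ and $u\in\cU_k$. If $c^\T d<\mu(c)$ and $c^\T u<\mu(c)$, then $d=u=p(c)$.
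\end{lemma}
\begin{proof}
If $d_i=1$, then $d-e_i\in\cD_{k-1}$. Hence $c^\T d-c_i\ge\mu(c)>c^\T d$, and $c_i<0$. This shows that $d\le p(c)$.
If $u_i=0$, then $u+e_i\in\cU_{k+1}$, and in the same way $c_i>0$. This shows that $p(c)\le u$.
Both $d$ and $u$ have $k$ ones, so the three vectors are equal.
\end{proof}

Consider the polytope
\begin{equation}\label{R}
R=\conv\cD_k\cap\conv\cU_k .
\end{equation}
It is a relaxation of the middle layer, and in general it has fractional vertices. It may be nonempty when the middle layer is empty.
Still, it can replace the middle layer in a description of $\conv Z$.

\begin{theorem}\label{layers}
Let $Z$ be a nonempty three-layer set.
\begin{enumerate}
\item[(a)] For every $c$, the minimum of $c^\T z$ over $Z$ is attained in an outer layer or at $p(c)$.
\item[(b)] $\conv Z=\conv(\cD_{k-1}\cup R\cup\cU_{k+1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
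If $z$ lies in the middle layer and $c^\T z<\mu(c)$, then Lemma \ref{key} with $d=u=z$ gives $z=p(c)$. This proves (a).

The middle layer is contained in $R$, so for (b) it suffices to show that $R\subseteq\conv Z$.
Assume that $y\in R\setminus\conv Z$. Then there is a vector $c$ with
\[
c^\T y<\min_{z\in Z}c^\T z\le\mu(c).
\]
By \eqref{R}, there are $d\in\cD_k$ and $u\in\cU_k$ with $c^\T d\le c^\T y$ and $c^\T u\le c^\T y$.
Lemma \ref{key} yields $d=u$. Thus $d$ lies in the middle layer, which contradicts $c^\T d<\min_{z\in Z}c^\T z$.
\end{proof}

By Theorem \ref{layers}, the linear problem can be solved without knowing whether the middle layer is empty. We now show that the quadratic function
\[
\phi(z)=(e^\T z-k)^2
\]
does detect the middle layer.

\begin{lemma}\label{detect}
Let $Z$ be a three-layer set.
\begin{enumerate}
\item[(a)] If the middle layer is empty, then $\phi=1$ on $Z$.
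\item[(b)] Let $v$ lie in the middle layer. Assume that $u=v-e_i+e_j+e_l\in\cU_{k+1}$ for some distinct $i,j,l$.
Then for every affine function $h$ there is a $z\in Z$ with $|\phi(z)-h(z)|\ge\frac13$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is clear. In part (b) we have $v_i=1$ and $v_j=v_l=0$, since $u$ is binary.
The vectors $v-e_i$, $v+e_j$, $v+e_l$ and $u$ lie in the outer layers, and
\[
(v-e_i)+(v+e_j)+(v+e_l)=2v+u .
\]
Both sides are sums of three vectors, so the values of $h$ on the two sides have the same sum. For $r=\phi-h$ we obtain
\[
r(v-e_i)+r(v+e_j)+r(v+e_l)-2r(v)-r(u)=3-0-1=2 .
\]
The absolute values of the coefficients add up to six. Hence $|r|\ge\frac13$ at one of these five vectors.
\end{proof}

A linearization has no constant term. We therefore add a variable $x_0$ that is fixed to one, and use the feasible set
\begin{equation}\label{K}
K=\{x=(1,z) \;|\; z\in Z\}\subseteq\{0,1\}^{n+1}.
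\end{equation}
The linear functions of $x$ on $K$ are exactly the affine functions of $z$ on $Z$. Moreover, $x^\T Jx=(e^\T z+1)^2$ differs from $\phi(z)$ by an affine function.
Thus $J$ is linearizable in case (a) of Lemma \ref{detect}, and it is not linearizable in case (b).

\section{The complexity of the linearization problem}\label{sec_hard}

In Section \ref{sec_explicit} we prove the main result for BQPs with explicit constraints.
Section \ref{sec_matroid} treats the common bases of two matroids, and Section \ref{sec_oracle} contains the query lower bound.

\subsection{BQPs with explicit constraints}\label{sec_explicit}

A \emph{colored graph} $G$ is a bipartite multigraph with $k\ge2$ vertices on each side, whose $n$ edges are partitioned into color classes $E_1,\dots,E_k$ of size at least two. In particular, $n\ge2k$.
A perfect matching is \emph{rainbow} if it contains an edge of every color.
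Deciding whether $G$ has a rainbow perfect matching is the three-dimensional matching problem, which is NP-complete \cite{Karp}.
Indeed, a triple is an edge together with a color, and listing every triple twice makes all nonempty color classes large enough.

Let $\cD$ be the set of matchings of $G$, and let $\cU$ consist of the edge sets that meet every color class.
Denote the resulting three-layer set by $Z(G)$, and the feasible set \eqref{K} by $K(G)$. The set $\cU_{k+1}$ is nonempty, and the middle layer consists of the rainbow perfect matchings.

\begin{theorem}\label{main}
Let a colored graph $G$ with $n$ edges be given.
\begin{enumerate}
\item[(a)] $K(G)=\{x\in\{0,1\}^{n+1} \;|\; Ax\le b\}$ for an explicit system of ${\mathcal O}(n^2)$ inequalities, where $A$ has entries in $\{0,\pm1\}$.
\item[(b)] The linear problem over $K(G)$ is solvable in polynomial time for every cost vector.
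\item[(c)] The polytope $\conv K(G)$ has an explicit extended formulation of size ${\mathcal O}(n)$.
\item[(d)] It is coNP-complete to decide whether $J$ is linearizable over $K(G)$. Moreover, if $J$ is not linearizable, then $\max_{x\in K(G)}|x^\T Jx-c^\T x|\ge\frac13$ for every $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Lemma \ref{ineq}, where $\mathcal F$ consists of the pairs of edges with a common end and $\mathcal H=\{E_1,\dots,E_k\}$. Add the inequality $x_0\ge1$.

(b) Minimizing over $\cD_{k-1}$ is a bipartite matching problem with prescribed cardinality, and hence a minimum cost flow problem.
To minimize over $\cU_{k+1}$, take a cheapest edge of each color and then a cheapest remaining edge.
Finally, test whether $p(c)$ is a rainbow perfect matching. By Theorem \ref{layers}(a), the best of these at most three feasible vectors is optimal.

(c) Let $\delta(w)$ be the set of edges at the vertex $w$. For every integer $j$ we have
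\begin{align*}
\conv\cD_j&=\{z\ge0 \;|\; z(\delta(w))\le1 \text{ for all } w,\ e^\T z=j\},\\
\conv\cU_j&=\{0\le z\le e \;|\; z(E_s)\ge1 \text{ for all } s,\ e^\T z=j\}.
\end{align*}
The first system describes the flows of value $j$ in a network with integer capacities. The rows of the second system form a laminar family, so its matrix is totally unimodular. Thus both polytopes are integral, see e.g., \cite{Sch}.
In particular,
\begin{equation}\label{RG}
R=\{z\ge0 \;|\; z(\delta(w))=1 \text{ for all } w,\ z(E_s)=1 \text{ for all } s\}.
\end{equation}
We combine $\conv\cD_{k-1}$, $R$ and $\conv\cU_{k+1}$ by the disjunctive formulation of Balas \cite{Balas}. All variables below are nonnegative, $w$ runs over the vertices and $s$ over the colors:
\begin{equation}\label{ef}
\begin{array}{lll}
z=z^-+z^0+z^+, & \lambda^-+\lambda^0+\lambda^+=1, &\\[.5ex]
z^-(\delta(w))\le\lambda^-, & e^\T z^-=(k-1)\lambda^-, &\\[.5ex]
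z^0(\delta(w))=\lambda^0, & z^0(E_s)=\lambda^0, &\\[.5ex]
z^+(E_s)\ge\lambda^+, & e^\T z^+=(k+1)\lambda^+, & z^+\le\lambda^+e .
\end{array}
\end{equation}
If a multiplier $\lambda^-$, $\lambda^0$ or $\lambda^+$ is zero, then the corresponding vector is zero. Otherwise the constraints say that the vector divided by its multiplier lies in the corresponding polytope.
Hence \eqref{ef} projects onto $\conv(\cD_{k-1}\cup R\cup\cU_{k+1})$, also when some of these sets are empty. By Theorem \ref{layers}(b), this is $\conv Z(G)$. It remains to add $x_0=1$.

(d) The problem is in coNP by Lemma \ref{conp}. If $G$ has no rainbow perfect matching, then $J$ is linearizable by Lemma \ref{detect}(a).
Now let $v$ be a rainbow perfect matching. Let $i$ be its edge in $E_1$, and choose edges $j\in E_1$ and $l\in E_2$ outside $v$.
Then $v-e_i+e_j+e_l\in\cU_{k+1}$, and Lemma \ref{detect}(b) gives the stated error.
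Thus $J$ is linearizable if and only if $G$ has no rainbow perfect matching.
\end{proof}

\begin{example}{\rm
Let $k=2$ and let $G$ have the edges $11$, $12$, $21$ and $22$. Take first $E_1=\{11,22\}$ and $E_2=\{12,21\}$. No perfect matching is rainbow, and $Z(G)$ consists of the eight vectors with one or three ones.
The relaxation $R$ is the single fractional point $\frac12e$, which is the center of $\conv Z(G)$. On $K(G)$ we have $x^\T Jx=6e^\T x-8x_0$.

Take now $E_1=\{11,12\}$ and $E_2=\{21,22\}$. The outer layers stay the same, both perfect matchings enter the middle layer, and $J$ is no longer linearizable.
}\end{example}

\begin{corollary}\label{spanning}
Unless P${}={}$NP, a spanning set of linearizable matrices for $K(G)$ cannot be computed in polynomial time.
Unless NP${}={}$coNP, linearizability over $K(G)$ has no certificates of polynomial size that can be verified in polynomial time.
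\end{corollary}
\begin{proof}
Given a spanning set, Gaussian elimination decides whether $J$ is linearizable. Both statements now follow from Theorem \ref{main}(d).
\end{proof}

\begin{remark}\label{rem_eq}
The system $Ax\le b$ can be written as $Ax+s=b$ with continuous slack variables $s\ge0$. Theorem \ref{main} is not affected, since a linear cost on $s$ is a linear cost on $x$.
Binary slack variables that may carry costs are different. If we write $e^\T z=k-1+s_1+s_2$ with binary $s_1,s_2$, then a cost that forces $(s_1,s_2)=(1,0)$ selects the middle layer, and the linear problem becomes hard.
Thus, Theorem \ref{main} does not cover feasible sets of the form $\{x\in\{0,1\}^m \;|\; Bx=b\}$.
\end{remark}

\subsection{The common bases of two matroids}\label{sec_matroid}

The linear problem over the common bases of two matroids is solvable in polynomial time when the matroids are given by rank oracles \cite{Edm}. We show here that three-layer sets occur in this classical problem.

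Let $2\le k\le n-2$, and let $S$ be any set of vectors in $\{0,1\}^n$ with $k$ ones. The set
\[
Z_S=\{z\in\{0,1\}^n \;|\; e^\T z=k\pm1\}\cup S
\]
is the three-layer set for $\cD=\{z \;|\; e^\T z<k\}\cup S$ and $\cU=\{z \;|\; e^\T z>k\}\cup S$. Lemma \ref{detect}(b) applies to every $v\in S$. Hence
\begin{equation}\label{iffS}
\phi \text{ agrees with an affine function on } Z_S \quad\Longleftrightarrow\quad S=\emptyset .
\end{equation}

Let $N=\{1,\dots,n\}$ and $N'=\{1',\dots,n'\}$. For $z\in\{0,1\}^n$, let $X_z\subseteq N\cup N'$ be the set with characteristic vector $(z,e-z)$.
The sets $X_z$ are the bases of the partition matroid $M$ with classes $\{i,i'\}$.
For an $n$-element set $X\subseteq N\cup N'$, put $\ell(X)=|X\cap N|-k$. We call $X$ \emph{admissible} if $|\ell(X)|\le1$. We call it \emph{forbidden} if $X=X_z$ for some $z\notin S$ with $k$ ones.

\begin{lemma}\label{matroid}
The admissible sets that are not forbidden are the bases of a matroid $M_S$. Forbidden sets have rank $n-1$. Every other set $X$ has rank
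\begin{equation}\label{rank}
\min\big\{n,\ \min\{|X\cap N|,k+1\}+\min\{|X\cap N'|,n-k+1\}\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Call a set good if it is admissible and not forbidden. Every $n$-element set with $\ell=\pm1$ is good.
The symmetric difference of two distinct forbidden sets has at least four elements.

We verify the exchange axiom. Let $X$ and $Y$ be good and $i\in X\setminus Y$. We need a $j\in Y\setminus X$ such that $X-i+j$ is good.
This is clear if $|Y\setminus X|=1$, so let $|Y\setminus X|\ge2$. We assume that $i\in N$. The case $i\in N'$ is symmetric, with $\ell$ replaced by $-\ell$.
\begin{enumerate}
\item[(i)] If $\ell(X)\ge0$, then $X-i+j$ is admissible for every $j\in Y\setminus X$. Any two of these sets differ in only two elements, so at most one of them is forbidden. Hence one of them is good.
\item[(ii)] If $\ell(X)=-1$, then $|Y\cap N|\ge|X\cap N|$, and there is a $j\in(Y\setminus X)\cap N$. The set $X-i+j$ has $\ell=-1$ and is good.
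\end{enumerate}

The admissible sets are the bases of a truncated partition matroid, so \eqref{rank} is the maximum of $|X\cap Y|$ over admissible $Y$.
Let $X$ be not forbidden, and suppose that this maximum is attained at a forbidden set $Y$. Every set $Y-i+j$ with $i\in Y$ and $j\notin Y$ is good.
Since $X\ne Y$, we can choose such a pair with $j\in X$ or with $i\notin X$. Then $|X\cap(Y-i+j)|\ge|X\cap Y|$, which proves \eqref{rank}.
The same exchanges show that a forbidden set has rank $n-1$.
\end{proof}

The common bases of $M$ and $M_S$ form the feasible set $K_S$ below, and we consider it with the cost matrix $Q_0$:
\[
K_S=\{(z,e-z) \;|\; z\in Z_S\}\subseteq\{0,1\}^{2n},\qquad Q_0=\begin{pmatrix}J&0\\0&0\end{pmatrix}.
\]
The linear functions on $K_S$ are the affine functions of $z$, and the quadratic cost is $(e^\T z)^2$. By \eqref{iffS}, the matrix $Q_0$ is linearizable if and only if $S=\emptyset$.

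\begin{theorem}\label{matroid_conp}
Given a colored graph $G$, let $S$ be the set of its rainbow perfect matchings.
The rank functions of $M$ and $M_S$ can be evaluated in polynomial time, and $\conv K_S$ has an explicit extended formulation of size ${\mathcal O}(n)$.
It is coNP-complete to decide whether $Q_0$ is linearizable over $K_S$.
\end{theorem}
\begin{proof}
The first claim follows from Lemma \ref{matroid}, and the last one from Lemma \ref{conp} and \eqref{iffS}.
For the polytope \eqref{RG}, Theorem \ref{layers}(b) gives $S\subseteq R\subseteq\conv Z(G)\subseteq\conv Z_S$.
Hence $\conv Z_S$ is the convex hull of $R$ and the two integral polytopes $\{0\le z\le e \;|\; e^\T z=k\pm1\}$. These are combined as in \eqref{ef}.
\end{proof}

\subsection{The oracle lower bound}\label{sec_oracle}

We now drop all complexity assumptions and let an algorithm access $K$ through oracles.
A membership oracle decides whether $x\in K$. An optimization oracle returns a minimizer of $c^\T x$ over $K$.
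A separation oracle confirms that a given $y$ lies in $\conv K$, or returns a vector $c$ with $c^\T y<\min_{x\in K}c^\T x$.
The algorithm has to work for every choice of correct answers.

\begin{theorem}\label{oracle}
Let $n\ge4$ be even. Consider a randomized algorithm that has access to the three oracles and decides linearizability with error probability at most $\frac13$.
In each of the following cases it needs at least $\frac13\binom{n}{n/2}$ queries in the worst case.
\begin{enumerate}
\item[(a)] The feasible set is an unknown subset of $\{0,1\}^{n+1}$, and the cost matrix is $J$.
\item[(b)] The feasible set consists of the common bases of two matroids on $2n$ elements, rank oracles are available as well, and the cost matrix is $Q_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $k=n/2$. We use the feasible sets $\{(1,z) \;|\; z\in Z_S\}$ in case (a) and $K_S$ in case (b), where $S$ is empty or a singleton.
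Fix a correct answer to every query for $S=\emptyset$. We say that a query \emph{exposes} $v$ if this answer is not correct for $S=\{v\}$.

Every query exposes at most one vector. This is clear for membership queries. By Lemma \ref{matroid}, a rank query $X$ exposes $v$ only if $X=X_v$.
An optimization query has an objective of the form $c^\T z+\gamma$. Its answer stays correct unless $c^\T v<\mu(c)$, and then $v=p(c)$ by Lemma \ref{key}.
The same argument applies to a separating vector returned by the separation oracle. A confirmation by this oracle always stays correct, since the convex hull only grows.

For $S=\{v\}$, let the oracles give the fixed answers to all queries that do not expose $v$. Suppose that the algorithm makes at most $q$ queries.
Each run on $S=\emptyset$ exposes at most $q$ of the $\binom nk$ candidates. Hence some $v$ is exposed with probability at most $q/\binom nk$.
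Unless this happens, the runs on $\emptyset$ and on $\{v\}$ with the same random bits coincide.
The correct outputs for these two inputs differ, so $q/\binom nk\ge\frac23-\frac13$.
\end{proof}

In case (a), complete enumeration takes $2^{n+1}$ membership queries. Thus, the optimization and separation oracles save at most a factor ${\mathcal O}(\sqrt n)$.

\section{The LBB$^*$ and related bounds}\label{sec_lbb}

In Section \ref{sec_lbb_hard} we show that $v_{LBB^*}$ is hard to compute, and in Section \ref{sec_rlt} we compare it with two hierarchies.
We use feasible sets of the form \eqref{K} and the positive semidefinite matrix
\[
Q=aa^\T,\qquad a=(-k,1,\dots,1)^\T ,
\]
so that $x^\T Qx=\phi(z)$. The polytope $\bar K$ in \eqref{lbb} may be any polytope that contains $K$ and satisfies $x_0=1$.

\subsection{The complexity of the LBB$^*$ bound}\label{sec_lbb_hard}

Corollary \ref{spanning} leaves open whether $v_{LBB^*}$ can be obtained without a spanning set. The next result excludes this too, unless P${}={}$NP.

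\begin{theorem}\label{lbb_hard}
For the feasible sets $K(G)$ and the matrix $Q=aa^\T$, it is NP-hard to distinguish between $v_{LBB^*}\le0$ and $v_{LBB^*}=1$. This also holds for $\bar K=\conv K(G)$.
\end{theorem}
\begin{proof}
If the middle layer is empty, then $x^\T Qx=x_0$ on $K(G)$, and the optimal value is one. Taking $Q'=Q$ and $c^\T x=x_0$ in \eqref{lbb} gives $v_{LBB^*}=1$.
If the middle layer is nonempty, then the optimal value is zero, and $v_{LBB^*}\le0$.
\end{proof}

\subsection{The RLT and Lasserre bounds}\label{sec_rlt}

Hu and Sotirov \cite{HS} report small instances on which $v_{LBB^*}$ is stronger than the first level RLT bound and a semidefinite bound. Their linear constraints do not describe $\conv K$.
We show that a gap can persist for linearly many levels, even when the constraints do describe $\conv K$.

We substitute $x_0=1$ and work with polynomials in $z$ modulo the equations $z_i^2=z_i$. Both relaxations minimize $L(\phi)$ over linear functionals $L$ with
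\begin{equation}\label{hier}
L(1)=1 \qquad\text{and}\qquad L(qg)\ge0 .
\end{equation}
We let $g$ range over \emph{all} affine functions that are nonnegative on $Z$, including $g=1$.
In the RLT relaxation of level $t$ \cite{SA}, the multiplier $q$ ranges over the products of at most $t$ factors $z_i$ or $1-z_i$.
In the Lasserre relaxation of level $t$ \cite{Las}, it ranges over the squares of polynomials of degree at most $t$.
Our instance is related to the cropped cube, which is a standard difficult example for these hierarchies, see \cite{Laur}. Unlike the cropped cube, our starting polytope is integral.

\begin{theorem}\label{hierarchies}
Let $n=2k\ge4$ and $K=\{(1,z) \;|\; z\in Z_\emptyset\}$. For $Q=aa^\T$, both the optimal value and $v_{LBB^*}$ are equal to one.
The RLT bound of level $t$ is at most zero for $1\le t\le\frac n2-1$. The Lasserre bound of level $t$ is at most zero for $1\le t\le\frac n2-\sqrt n$.
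\end{theorem}
\begin{proof}
The first claim follows as in Theorem \ref{lbb_hard}. Let $W$ be the set of all binary vectors with $k$ ones, and let $L(f)$ be the average of $f$ over $W$.
Then $L(1)=1$ and $L(\phi)=0$. It remains to verify that $L(qg)\ge0$.

Let $v,v'\in W$ be distinct, and choose $i$ with $v_i=1$ and $v'_i=0$. Since $v-e_i$ and $v'+e_i$ lie in $Z_\emptyset$, we have
\[
g(v)+g(v')=g(v-e_i)+g(v'+e_i)\ge0 .
\]
The probability distributions on $W$ in which every point has mass at most $\frac12$ form a polytope. Its vertices are the uniform distributions on two points. Hence $g$ has nonnegative expectation under each such distribution.
As $q\ge0$ on $W$, it is therefore enough to show that
\begin{equation}\label{half}
q(v)\le\tfrac12\sum_{w\in W}q(w)\qquad\text{for all } v\in W .
\end{equation}

An RLT multiplier is the indicator function of a set of vectors with at most $k-1$ prescribed coordinates. If $q(v)=1$, then $v$ has a one and a zero among the other coordinates.
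Exchanging them gives a second vector $w\in W$ with $q(w)=1$. This proves \eqref{half} for the RLT.

Let $\mathcal V\subseteq\R^W$ be the space of polynomial functions of degree at most $t$. For $|I|<k$, the identity
\[
(k-|I|)\prod_{i\in I}z_i=\sum_{j\notin I}z_j\prod_{i\in I}z_i
\]
holds on $W$. Hence $\mathcal V$ is spanned by the squarefree monomials of degree $t$, and $\dim\mathcal V\le\binom nt$.
The permutations of the coordinates preserve $\mathcal V$ and act transitively on $W$. Therefore all diagonal entries of the orthogonal projector $P$ onto $\mathcal V$ are equal to $\dim\mathcal V/|W|$.
For $q=f^2$ with $f\in\mathcal V$, the Cauchy--Schwarz inequality gives
\[
q(v)=\big((Pf)(v)\big)^2\le P_{vv}\sum_{w\in W}f(w)^2\le\frac{\binom nt}{\binom nk}\sum_{w\in W}q(w).
\]
Put $s=k-t\ge\sqrt n$. Then
\[
\frac{\binom nt}{\binom nk}=\prod_{i=1}^{s}\Big(1-\frac{s}{k+i}\Big)\le\exp(-s^2/n)<\frac12 ,
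\]
which proves \eqref{half} for the Lasserre relaxation.
\end{proof}

\section{Conclusions}\label{sec_concl}

We have shown that the linearization problem of a BQP can be hard although its linear problem is easy for every cost vector.
In Theorem \ref{main}, the feasible set is given by polynomially many inequalities, its convex hull has an extended formulation of linear size, and the cost matrix is the all-ones matrix.
Theorems \ref{matroid_conp} and \ref{oracle} give the corresponding results for the common bases of two matroids.
Thus, an efficient algorithm for the linearization problem has to use more about the feasible set than the ability to optimize over it.

The same holds for the strongest linearization-based bound. It is NP-hard to compute on our feasible sets, see Theorem \ref{lbb_hard}.
It may also be out of reach of linearly many levels of the RLT and Lasserre hierarchies, see Theorem \ref{hierarchies}.

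We leave two cases open. The first concerns feasible sets $\{x\in\{0,1\}^m \;|\; Bx=b\}$ with an easy linear problem, see Remark \ref{rem_eq}.
The second concerns BQPs with polynomially many constraints whose continuous relaxation is integral in the original variables. Our formulation \eqref{ef} has the polytope $R$ as a face, and in general it is integral only after projection.
It would be interesting to know whether the linearization problem is polynomially solvable in either case.

\begin{thebibliography}{99}

\bibitem{Balas}
E.~Balas.
\newblock Disjunctive programming: properties of the convex hull of feasible points.
\newblock \emph{Discrete Applied Mathematics}, 89:3--44, 1998.

\bibitem{BR}
A.~A. Bulatov and A.~Rafiey.
\newblock On the complexity of CSP-based ideal membership problems.
\newblock In \emph{Proceedings of STOC}, 2022. arXiv:2011.03700.

\bibitem{CKLOWW}
E.~\c{C}ela, B.~Klinz, S.~Lendl, J.~B. Orlin, G.~J. Woeginger, and L.~Wulf.
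\newblock Linearizable special cases of the quadratic shortest path problem.
\newblock In \emph{Graph-Theoretic Concepts in Computer Science}, pages 245--256. Springer, 2021.

\bibitem{CKLWW}
E.~\c{C}ela, B.~Klinz, S.~Lendl, G.~J. Woeginger, and L.~Wulf.
\newblock A linear time algorithm for linearizing quadratic and higher-order shortest path problems.
\newblock In \emph{Proceedings of IPCO}, 2023. arXiv:2303.00569.

\bibitem{CP}
A.~\'{C}usti\'{c} and A.~P. Punnen.
\newblock A characterization of linearizable instances of the quadratic minimum spanning tree problem.
\newblock \emph{Journal of Combinatorial Optimization}, 35(2):436--453, 2018.

\bibitem{CSPB}
A.~\'{C}usti\'{c}, V.~Sokol, A.~P. Punnen, and B.~Bhattacharya.
\newblock The bilinear assignment problem: complexity and polynomially solvable special cases.
\newblock \emph{Mathematical Programming}, 166:185--205, 2017.

\bibitem{IMP}
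\emph{A dichotomy theorem for CSP-based ideal membership}.
\newblock Preprint, arXiv:2612.40016.

\bibitem{DKS}
I.~Doron-Arad, A.~Kulik, and H.~Shachnai.
\newblock You (almost) can't beat brute force for 3-matroid intersection.
\newblock arXiv:2412.02217, 2024.

\bibitem{Edm}
J.~Edmonds.
\newblock Matroid intersection.
\newblock \emph{Annals of Discrete Mathematics}, 4:39--49, 1979.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\newblock \emph{Geometric Algorithms and Combinatorial Optimization}.
\newblock Springer, 1988.

\bibitem{HIMOS}
F.~H\"orsch, A.~Imolay, R.~Mizutani, T.~Oki, and T.~Schwarcz.
\newblock Problems on group-labeled matroid bases.
\newblock In \emph{Proceedings of ICALP}, 2024.

\bibitem{HS}
H.~Hu and R.~Sotirov.
\newblock The linearization problem of a binary quadratic problem and its applications.
\newblock \emph{Annals of Operations Research}, 307:229--249, 2021. arXiv:1802.02426.

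\bibitem{JK}
P.~M. Jensen and B.~Korte.
\newblock Complexity of matroid property algorithms.
\newblock \emph{SIAM Journal on Computing}, 11(1):184--190, 1982.

\bibitem{J}
R.~G. Jeroslow.
\newblock On defining sets of vertices of the hypercube by linear inequalities.
\newblock \emph{Discrete Mathematics}, 11:119--124, 1975.

\bibitem{KP}
S.~N. Kabadi and A.~P. Punnen.
\newblock An $O(n^4)$ algorithm for the QAP linearization problem.
\newblock \emph{Mathematics of Operations Research}, 36(4):754--761, 2011.

\bibitem{Karp}
R.~M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{Las}
J.~B. Lasserre.
\newblock Global optimization with polynomials and the problem of moments.
\newblock \emph{SIAM Journal on Optimization}, 11(3):796--817, 2001.

\bibitem{Laur}
M.~Laurent.
\newblock A comparison of the Sherali--Adams, Lov\'asz--Schrijver, and Lasserre relaxations for 0--1 programming.
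\newblock \emph{Mathematics of Operations Research}, 28(3):470--496, 2003.

\bibitem{PWW}
A.~P. Punnen, M.~Walter, and B.~D. Woods.
\newblock A characterization of linearizable instances of the quadratic traveling salesman problem.
\newblock arXiv:1708.07217, 2017.

\bibitem{Sch}
A.~Schrijver.
\newblock \emph{Combinatorial Optimization: Polyhedra and Efficiency}.
\newblock Springer, 2003.

\bibitem{SA}
H.~D. Sherali and W.~P. Adams.
\newblock A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems.
\newblock \emph{SIAM Journal on Discrete Mathematics}, 3(3):411--430, 1990.

\end{thebibliography}
\end{document}
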